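# On High-Resolution Adaptive Sampling of Signals with Saddle-Shaped Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the best piecewise-constant representation of a deterministic signal on the $K$-dimensional cube, $K\ge2$, by $N$ regions that are convex apart from a part of vanishing volume. Dar and Bruckstein proposed an error formula governed by the gradient energy. We prove formulas of the smaller order $N^{-4/(K+1)}$, governed by the curvature of the level sets, and we allow these sets to be saddle-shaped. There are three results. First, in every dimension and for every $C^2$ signal, we find the exact asymptotic mean-squared error and the optimal sampling-point density under a mild bound on the region diameters. Without that bound, the same formula is the best possible upper limit for Baire-generic $C^2$ signals. Second, for $K=3$ we obtain the exact limit and density with no restriction on the size or elongation of the regions. This holds for every $C^6$ signal such that, at almost every saddle point, no line is tangent to the level surface to third order. Third, the constants of the first formula, which are defined variationally, lie between two positive numbers independent of the dimension.

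**Index Terms**—Adaptive sampling, anisotropic convex regions, high-rate quantization, saddle points.

## I. Introduction

Adaptive sampling and quantization both divide a continuous domain into finitely many regions and keep one value for each. For quantization, the error at high resolution is well understood. Bennett [1] and Panter and Dite [2] treated scalar sources, Zador [3] found the limit in every dimension, and Gersho [4] conjectured the shape of the optimal cells.

Dar and Bruckstein [5] carried this reasoning over to the sampling of a given signal $\varphi$ on $[0,1]^K$. Assuming that the regions are approximately scaled copies of Gersho's convex polytope, they arrived at the mean-squared error (MSE)

$$
MSE\approx C_K\,N^{-2/K}\Big(\int\|\nabla\varphi\|^{\frac{2K}{K+2}}\Big)^{1+\frac2K}.\tag{1}
$$

Their derivation replaces the moment of a region along the gradient by its full moment of inertia. For $K\ge2$ this is only an upper estimate, and regions that are thin along the gradient do much better.

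The improved order is known in approximation theory. Kochurov [6] for $K=2$, and Davydov [7] for all $K$, obtained $MSE=O(N^{-4/(K+1)})$ on convex partitions. Davydov, Kozynenko and Skorokhodov [8] extended this to a wide range of Sobolev spaces. The order cannot be improved when the Hessian is definite at some point [7], [9]. These results give neither the asymptotic constant nor the optimal density.

Exact constants are known for related problems, such as approximating convex bodies by polytopes [10] and interpolating on triangulations [11], [12]. Saddles cause a particular difficulty. A region can be stretched along a direction of zero curvature without increasing its error, until the quadratic Taylor polynomial no longer describes the signal on it. The sharp lower bound of [12], following [11], assumes a bound on the diameters, which excludes such regions.

We first prove an exact formula for all $C^2$ signals under a diameter bound, and show that its upper limit remains optimal for generic signals without one. We then treat three-dimensional signals with unrestricted regions, under a nondegeneracy condition at the saddles. Here cubic terms affect the error of the longest regions at leading order, and the usual rescaling argument is unavailable. The main new step transfers a segmentation from one saddle to any other and to every much finer resolution. It compresses the regions along the two zero-curvature directions by two different maps, and shows that the resulting copies do not collide. Finally, we bound the constants uniformly in the dimension.

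Several tools are borrowed. Slicing across the gradient comes from [6], [7], localization and random sites from [3], and the Lagrangian viewpoint from quantization theory [13]. Baire category was used for polytope approximation in [14]. Section IV uses a radial variance argument as in [15], and the slicing theorem [16], [17].

Section II treats general dimension, Section III treats dimension three, and Section IV estimates the constants. Section V lists what remains open. The technical lemmas are proved in the appendices.

## II. Analysis for Multidimensional Signals

### A. Optimal High-Resolution Sampling

Let $K\ge2$, $\mathcal C=[0,1]^K$ and $\varphi\in C^2(\mathcal C)$. Put

$$
\alpha=\frac4{K+1},\qquad \theta=\frac1{1+\alpha},\qquad
H=\left|\det\begin{pmatrix}0&\nabla\varphi^T\\ \nabla\varphi&\nabla^2\varphi\end{pmatrix}\right|.\tag{2}
$$

Where $\nabla\varphi\neq0$, $H$ is $\|\nabla\varphi\|^{K+1}$ times the absolute Gauss curvature of the level set. Where $H>0$, let $(p,q)$ be the signature of $\nabla^2\varphi$ on $\nabla\varphi^\perp$, so that $p+q=K-1$. Such a point is *definite* if $pq=0$, and a *saddle* otherwise.

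A *sampler* is a sequence of measurable partitions of $\mathcal C$, the $N$-th having at most $N$ regions. The best sample for a region is the signal average, so

$$
MSE_N=\sum_A|A|\operatorname{Var}_A\varphi,\tag{3}
$$

where $\operatorname{Var}_A$ is the variance under the uniform distribution on $A$. Null sets are ignored, and convex regions are taken open.

Throughout, samplers are required to be *asymptotically convex*: each partition contains a family of convex regions whose total volume tends to $1$. The other regions are arbitrary, and they count both in $N$ and in (3). In particular, our lower bounds apply to exact convex partitions.

Let $\omega(r)$ be $r$ plus the modulus of continuity of $\nabla^2\varphi$. A sampler is *fine* if its convex family can be chosen with diameters at most $d_N$, where $d_N^2\omega(d_N)=o(N^{-2/(K+1)})$. This allows $d_N=O(N^{-1/(K+1)})$ for every signal, and $d_N=o(N^{-2/(3K+3)})$ for $C^3$ signals.

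A function $g\ge0$, with $J=\int_{\mathcal C}g$, is the *sampling law* of $\varphi$ for a class of samplers if the following hold.

1. Every sampler in the class has $\liminf N^\alpha MSE_N\ge J^{1+\alpha}$.
2. Some sampler in the class has $N^\alpha MSE_N\to J^{1+\alpha}$.
3. If $J>0$, then for every sampler as in 2, and any choice of one point $x_A$ in each region, $N^{-1}\sum_A\delta_{x_A}$ converges weakly to the density $g/J$.

**Theorem 1.** *With the constants $\gamma_{p,q}\in(0,\infty)$ defined in (11), let*

$$
g=\gamma_{p,q}\,H^{\frac2{K+5}}\quad(g=0\text{ where }H=0),\qquad J=\int_{\mathcal C}g.\tag{4}
$$

*(a) For every $\varphi\in C^2(\mathcal C)$, $g$ is the sampling law for fine samplers.*

*(b) For every $\varphi$ in a dense $G_\delta$ subset of $C^2(\mathcal C)$, the minimum of $\limsup N^\alpha MSE_N$ over all samplers equals $J^{1+\alpha}$.*

*(c) If $\varphi\in C^2(\mathcal C)$ and $H\not\equiv0$, every sampler has $\liminf N^\alpha MSE_N\ge c(\varphi)>0$. Hence $MSE_N=o(N^{-\alpha})$ is attainable exactly when $H\equiv0$.*

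### B. A Penalized Cost

A *packing* of a set $U$ is a finite family of disjoint convex subsets of $U$. For a signal $f$ and an amplitude resolution $\varepsilon>0$, the *cost* of a region is

$$
c_\varepsilon(A)=\theta\,\varepsilon^{-2}|A|\operatorname{Var}_Af+(1-\theta)\,\varepsilon^{\frac{K+1}2}.\tag{5}
$$

A packing therefore costs $\theta d+(1-\theta)n$, where $d$ is its squared error times $\varepsilon^{-2}$ and $n$ is its cardinality times $\varepsilon^{(K+1)/2}$. Replacing $\varepsilon$ by $\zeta\varepsilon$ and minimizing gives

$$
\inf_{\zeta>0}\Big[\theta\zeta^{-2}d+(1-\theta)\zeta^{\frac{K+1}2}n\Big]=d^\theta n^{1-\theta}.\tag{6}
$$

The value $\zeta=1$ is a minimizer exactly when $d=n$.

We consider families of packings indexed by $\varepsilon\to0$. Such a family is *fine* if its largest diameter $r$ satisfies $r^2\omega(r)=o(\varepsilon)$. Appendix A proves the following reduction.

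**Lemma 1.** *Consider either all families of packings of $\mathcal C$ or only the fine ones. Let $g\ge0$ be integrable, and suppose that:*

*(i) some family, defined for all small $\varepsilon$, has vanishing uncovered volume and cost at most $\int g+o(1)$;*

*(ii) along any sequence $\varepsilon\to0$, every family with bounded cost and vanishing uncovered volume satisfies $\liminf\sum_{A\subset O}c_\varepsilon(A)\ge\int_Og$ for every open box $O\subset\mathcal C$.*

*Then $g$ is the sampling law for all samplers, or for fine samplers, respectively.*

We now charge a price $\Lambda>0$ for uncovered volume, and minimize the *penalized cost*:

$$
E_{\varepsilon,\Lambda}(f,U)=\inf_{\text{packings of }U}\Big[\sum_Ac_\varepsilon(A)+\Lambda\,\big|U\setminus\textstyle\bigcup A\big|\Big].\tag{7}
$$

This is at most $\Lambda|U|$ and is subadditive over disjoint sets. Call $A$ *efficient* if $c_\varepsilon(A)\le\Lambda|A|$. Deleting an inefficient region lowers the penalized cost. An efficient region satisfies

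$$
\operatorname{Var}_Af\le\Lambda\varepsilon^2/\theta,\qquad |A|\ge(1-\theta)\varepsilon^{\frac{K+1}2}/\Lambda.\tag{8}
$$

Three elementary facts will be used repeatedly.

*Separation.* Suppose that $U_j\subset U$ are disjoint and convex, and that no efficient region of a packing meets two of them. Intersecting the efficient regions with the $U_j$ shows that

$$
\text{penalized cost of the packing}\ \ge\ \sum_jE_{\varepsilon,\Lambda}(f,U_j).\tag{9}
$$

*Scaling.* For $k\ne0$ and an invertible linear map $L$, put $w=(|k|^{K+1}/(\det L)^2)^{2/(K+5)}$ and $\varepsilon=(k^2|\det L|)^{2/(K+5)}\varepsilon_0$. Substitution in (5) gives

$$
\frac{E_{\varepsilon,\Lambda}(kf\circ L^{-1},LU)}{|LU|}=w\,\frac{E_{\varepsilon_0,\Lambda/w}(f,U)}{|U|}.\tag{10}
$$

The same transformation multiplies $H^{2/(K+5)}$ by $w$.

*Chords.* Let $A$ be convex, let $y\ne y'$ lie in $A$, and let $0<\tau<1$. The convex set $\tau A+(1-\tau)[y,y']\subset A$ has volume at least $\tau^K|A|$. Each of its chords parallel to $y'-y$ contains a segment $\tau x+(1-\tau)[y,y']$ with $x\in A$. By Fubini's theorem, $\operatorname{Var}_Af$ is at least $\tau^K$ times the infimum of the variances on these chords.

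### C. The Local Quadratic Model

For $x=(x',x'')\in\mathbb R^p\times\mathbb R^q$ and $z\in\mathbb R$, let

$$
F(x,z)=z+\tfrac12\big(\|x'\|^2-\|x''\|^2\big),\qquad\Psi(x,z)=(x,F(x,z)).
$$

The map $\Psi$ preserves volume. Each map $\Psi^{-1}(\Psi(\cdot)+v)$ is affine, preserves volume, and adds a constant to $F$. Packings can thus be translated in the coordinates $\Psi$ without changing their cost. Define

$$
\gamma_{p,q}(\Lambda)=\inf_\Pi\frac{E_{\varepsilon,\Lambda}(F,\Psi^{-1}\Pi)}{|\Pi|},\qquad\gamma_{p,q}=\sup_\Lambda\gamma_{p,q}(\Lambda),\tag{11}
$$

where $\Pi$ ranges over parallelotopes. The substitution $(x,z)\mapsto(\sqrt\varepsilon x,\varepsilon z)$ shows that the infimum does not depend on $\varepsilon$. It is concave and nondecreasing in $\Lambda$. Section IV shows directly from (11) that $0<\gamma_{p,q}<\infty$.

With $w=H^{2/(K+5)}$, put $g_\Lambda=w\,\gamma_{p,q}(\Lambda/w)$, and put $g_\Lambda=0$ where $H=0$. Then $g_\Lambda\uparrow g$, and $g_\Lambda$ is a continuous function of $(\nabla\varphi,\nabla^2\varphi)$. Appendix B proves the following.

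**Lemma 2.** *Let $Q_\varepsilon$ be cubes of side $\rho$, with $\varepsilon^{1/2}\ll\rho\ll\varepsilon^{1/3}$. Suppose that, on $Q_\varepsilon$, $f_\varepsilon$ is uniformly within $o(\varepsilon)$ of a quadratic polynomial whose gradient and Hessian at the center tend to those of $\varphi$ at $x_0$. Then $E_{\varepsilon,\Lambda}(f_\varepsilon,Q_\varepsilon)/|Q_\varepsilon|\to g_\Lambda(x_0)$.*

*Proof of Theorem 1(a).* Since $\omega(tr)\le(1+t)\omega(r)$, we can choose a grid of cubes of side $\rho\gg\sqrt\varepsilon$ with $\rho^2\omega(\rho)=o(\varepsilon)$. Taylor's theorem, Lemma 2 and bounded convergence give, for every box $O$,

$$
\sum_{\text{grid cubes }Q\subset O}E_{\varepsilon,\Lambda}(\varphi,Q)\to\int_Og_\Lambda,
\quad\text{so}\quad\limsup E_{\varepsilon,\Lambda}(\varphi,O)\le\int_Og_\Lambda.\tag{12}
$$

Take nearly optimal packings of the grid cubes and let $\Lambda\to\infty$ slowly. The penalized cost is at most $J+o(1)$, so the uncovered volume vanishes. This is condition (i) of Lemma 1.

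Given a fine family of packings of $O$, we may also take $\rho$ much larger than all its diameters. Fix $0<\nu<1/2$. The *core* of a grid cube is the concentric cube of side $(1-2\nu)\rho$. For small $\varepsilon$, no region meets two cores. Applying (9) and Lemma 2 to the cores, and then letting $\nu\to0$, gives

$$
\liminf\,(\text{penalized cost in }O)\ge\int_Og_\Lambda.\tag{13}
$$

In a fine family with vanishing uncovered volume, the regions contained in $O$ cover all but $o(1)$ of $O$. Letting $\Lambda\to\infty$ in (13) gives condition (ii). ∎

### D. Regions of Unrestricted Diameter

*Proof of Theorem 1(b).* We perturb $\varphi$ by a small ripple that prevents efficient regions from passing between cores.

Keep the grid of (12), and choose $\delta\to0$ with $\delta\rho^2/\varepsilon\to\infty$. Let $W$ be the $1$-periodic extension of $t(1-t)$ from $[0,1]$. Let $W_\delta$ be its convolution with a smooth even probability kernel of width $\sqrt\delta$. Set

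$$
\psi_\varepsilon(x)=\varphi(x)+\delta\rho^2\sum_{i=1}^KW_\delta(x_i/\rho).
$$

Since $\|W_\delta''\|_\infty=O(\delta^{-1/2})$, we have $\psi_\varepsilon\to\varphi$ in $C^2$. For fixed $\nu$ and small $\varepsilon$, the ripple is quadratic on each core, so Lemma 2 applies there.

Put $B=8\sqrt K$. Call a segment *crossing* if its length is at most $B\rho$ and some coordinate $x_i/\rho$ covers an interval $[j-\nu/2,j+\nu/2]$ along it, with $j\in\mathbb Z$. On such a segment the derivative of $\sum_iW(x_i/\rho)$ has an interior jump: all the individual jumps are upward, so they cannot cancel.

After rescaling by $\rho$, the crossing segments form a compact family modulo $\mathbb Z^K$. The root-mean-square distance of the sum from the quadratic polynomials is therefore bounded below on them. The same holds for $W_\delta$ when $\delta$ is small. On these segments $\varphi$ is quadratic up to $o(\varepsilon)$. Hence $\psi_\varepsilon$ has variance at least $c(\delta\rho^2)^2\gg\varepsilon^2$ on each of them.

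Suppose that a convex region $A$ meets two cores.

- If $\operatorname{diam}A\le B\rho$, use the chord inequality with $y,y'$ in these cores and $\tau=\nu/(2B)$. Every chord is crossing.
- Otherwise take $\|y-y'\|\ge B\rho/2$ and $\tau=1/2$. Every chord splits into segments of length between $2\sqrt K\rho$ and $4\sqrt K\rho$, and these are crossing.

In both cases $A$ is inefficient for $\psi_\varepsilon$ when $\varepsilon$ is small. As in (13),

$$
\liminf E_{\varepsilon,\Lambda}(\psi_\varepsilon,\mathcal C)\ge J_\Lambda(\varphi):=\int_{\mathcal C}g_\Lambda .
$$

Both $J_\Lambda$ and $E_{\varepsilon,\Lambda}(\cdot,\mathcal C)$ are continuous on $C^2(\mathcal C)$. For positive integers $\Lambda,j$, the set

$$
\{\varphi:\ E_{\varepsilon,\Lambda}(\varphi,\mathcal C)>J_\Lambda(\varphi)-1/j\text{ for some }\varepsilon<1/j\}
$$

is thus open and dense. On the intersection of these sets, which is dense by Baire's theorem, $\limsup E_{\varepsilon,\Lambda}(\varphi,\mathcal C)\ge J_\Lambda(\varphi)$ for every integer $\Lambda$.

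Suppose that such a signal has a sampler with $\limsup N^\alpha MSE_N\le J_0^{1+\alpha}$, where $0<J_0<J$. Taking $N=\lfloor J_0\varepsilon^{-(K+1)/2}\rfloor$ gives $\limsup E_{\varepsilon,\Lambda}\le J_0$ for every $\Lambda$. This contradicts $J_\Lambda\uparrow J$. Part (a) supplies a sampler that attains $J^{1+\alpha}$. ∎

For $K=3$ and $\varphi\in C^6$, call a saddle *regular* if there is no $v\ne0$ with $\partial_v\varphi=\partial_v^2\varphi=\partial_v^3\varphi=0$ there. The regular saddles form an open set. Appendix C proves the next lemma.

**Lemma 3.** *(a) Every point with $H>0$ has a neighborhood $U$ in which all convex regions satisfy $\operatorname{Var}_A\varphi\ge c|A|^\alpha$. By (6), they satisfy $c_\varepsilon(A)\ge(|A|\operatorname{Var}_A\varphi)^\theta\ge c^\theta|A|$.*

*(b) Efficient regions contained in a small neighborhood of a definite point have diameter $O(\varepsilon^{1/2})$. Near a regular saddle they have diameter $O(\varepsilon^{1/3})$.*

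*(c) Let $Z$ be a compact set of definite points and regular saddles, and let $r>0$. In a family of packings with bounded cost, the regions that meet $Z$ and have diameter above $r$ have vanishing total volume.*

*Proof of Theorem 1(c).* Take a cube $U$ as in Lemma 3(a) and intersect the convex regions with it. Hölder's inequality gives $N^{1-\theta}MSE_N^\theta\ge c^\theta|U|-o(1)$. If instead $H\equiv0$, part (a) applies with $J=0$. ∎

## III. Analysis for Three-Dimensional Signals

### A. Optimal Sampling Without a Diameter Bound

Here $K=3$, so that $\alpha=1$.

**Theorem 2.** *There is a universal constant $\gamma_*\in(0,\gamma_{1,1}]$ with the following property. Let $\varphi\in C^6([0,1]^3)$, and suppose that almost every saddle is regular. Then the sampling law for all samplers is $\gamma_{2,0}H^{1/4}$ at definite points, $\gamma_*H^{1/4}$ at saddles, and zero elsewhere. In particular, the optimal error satisfies*

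$$
\lim_{N\to\infty}N\cdot MSE_N=\Big(\gamma_{2,0}\int_{\text{definite}}H^{1/4}+\gamma_*\int_{\text{saddle}}H^{1/4}\Big)^2.\tag{14}
$$

For a real-analytic signal, the hypothesis fails only if the level surfaces are ruled on some open set (Appendix D).

### B. Coordinates Along the Directions of Zero Curvature

We use the classical asymptotic coordinates on the level surfaces. Call a regular saddle $x_0$ *normalized* if it has a $C^4$ chart $X(s,t,u)$ with $X(0)=x_0$, $|\det\nabla X(0)|=1$, $\varphi\circ X=\varphi(x_0)+u$, and

$$
X_{ss}\equiv\beta X_t\ (\mathrm{mod}\ X_s),\quad X_{tt}\equiv\tilde\beta X_s\ (\mathrm{mod}\ X_t),\quad X_{st}\equiv\kappa X_u\ (\mathrm{mod}\ X_s,X_t),\tag{15}
$$

where the functions $\beta,\tilde\beta,\kappa$ equal $1$ at the origin. Then $H(x_0)=1$.

Put $h=\varepsilon^{1/3}$. For a point $P$ near $0$, and lengths $a,b\le h$ with $ab=h^3$, define

$$
D=\operatorname{diag}(a,b,h^3),\quad M=\nabla X(P)D,\quad Y(\xi)=M^{-1}\big[X(P+D\xi)-X(P)\big].
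$$

With $\lambda=(a/h)^3$ and $\mu=(b/h)^3$, define

$$
\Phi_{\lambda,\mu}(\xi)=\Big(\xi_1+\frac{\mu\xi_2^2}2,\ \ \xi_2+\frac{\lambda\xi_1^2}2,\ \ \xi_3+\xi_1\xi_2+\frac{\lambda\xi_1^3+\mu\xi_2^3}6\Big).
$$

Appendix D proves the following.

**Lemma 4.** *(a) Every regular saddle becomes normalized after multiplying the signal by a nonzero constant and dilating space.*

*(b) On bounded sets, $Y=\Phi_{\lambda,\mu}+O(\|P\|+h)$, uniformly in $a$ and $b$.*

*(c) Let $A$ be an efficient region in a small neighborhood of $x_0$, and let $X(P)\in A$. There are $a,b$ as above such that $\hat A=M^{-1}(A-X(P))$ lies in the ball of radius $C$ about $0$ and contains a ball of radius $1/C$. The constant depends only on $\Lambda$, the signal and the chart.*

### C. Transferring a Segmentation Between Saddles

Let $U_r$ denote the cube of side $r$ centered at the saddle under consideration.

**Proposition 1.** *For any two normalized saddles, of signals $\varphi$ and $\varphi'$, and any $\Lambda$,*

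$$
\limsup_{r'\to0}\,\limsup_{\varepsilon'\to0}\frac{E_{\varepsilon',\Lambda}(\varphi',U'_{r'})}{r'^3}\le\liminf_{r\to0}\,\liminf_{\varepsilon\to0}\frac{E_{\varepsilon,\Lambda}(\varphi,U_r)}{r^3}.\tag{16}
$$

*Proof.* Primes refer to the second signal. Constants may depend on $\Lambda$, the signals and their charts. Fix a small $\eta>0$. Take any $r,r'\le\eta^2$, and then any $h=\varepsilon^{1/3}$ that is small enough in terms of $r$ and $\eta$.

Choose a packing of $U_r$ by efficient regions that is within $\eta r^3$ of optimal. Its penalized cost is $\Lambda r^3$ minus the sum of the *gains* $\Lambda|A|-c_\varepsilon(A)$. For every small $\varepsilon'$ we shall build a packing of $U'_{r'}$ whose gain per unit volume is smaller by at most $C\eta$. This proves (16).

*1) Dividing the regions into two types.* Attach $P,a,b,\hat A$ to each region by Lemma 4(c). As $h\to0$, there are arbitrarily many disjoint intervals $(\eta^2a_0,\eta^{-2}a_0)$ with $h^{5/3}\le a_0\le h^{4/3}$. For one of them, the regions whose length $a$ lies in it have total volume at most $\eta r^3$. Delete these regions and put $b_0=h^3/a_0\le h^{4/3}$. Each remaining region has one of two types:

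- Type 1: $a\ge\eta^{-2}a_0$ and $b\le\eta^2b_0$. Here $\mu\le h$.
- Type 2: $a\le\eta^2a_0$ and $b\ge\eta^{-2}b_0$. Here $\lambda\le h$.

We describe the treatment of type 1. Type 2 is treated in the same way, with $(s,a,a_0,\lambda)$ and $(t,b,b_0,\mu)$ interchanged.

For type 1, $Y=\Phi_{\lambda,0}+O(\eta^2)$ on bounded sets. The triangular map $\Phi_{\lambda,0}$ is a diffeomorphism of $\mathbb R^3$. It and its inverse are bounded and Lipschitz on bounded sets, uniformly for $0\le\lambda\le1$. For $y\in\hat A$, Brouwer's theorem gives a bounded fixed point of

$$
\xi\mapsto\Phi_{\lambda,0}^{-1}\big(y+\Phi_{\lambda,0}(\xi)-Y(\xi)\big).
$$

Since $Y$ is injective, $Y^{-1}$ is bounded on $\hat A$ and equals $\Phi_{\lambda,0}^{-1}+O(\eta^2)$ there.

*2) Shrinking.* For $j=0,1,2$, shrink $\hat A$ by the factor $1-j\eta$ about the center of its inscribed ball, and call the result $\hat A_j$. Then $\hat A_j$ contains the $\eta/C$-neighborhood of $\hat A_{j+1}$. Let

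$$
\Omega_A^j=P+D\,Y^{-1}(\hat A_j)
$$

be the corresponding set in the coordinates $(s,t,u)$. The sets $\Omega_A^0=X^{-1}(A)$ are disjoint.

Changing $s$ by at most $a_0$ changes $\xi$ by at most $\eta^2$, and hence changes $Y(\xi)$ by $O(\eta^2)$. For small $\eta$ we obtain

$$
\Omega^1_A+[-a_0,a_0]\,e_s\subset\Omega^0_A\ \ \text{(type 1)},\qquad
\Omega^1_A+[-b_0,b_0]\,e_t\subset\Omega^0_A\ \ \text{(type 2)}.\tag{17}
$$

*3) Making disjoint copies.* Divide the $t$-axis into intervals of length $b_0$, and the $s$-axis into intervals of length $a_0$. A type 1 set $\Omega_A^0$ has $t$-extent at most $C\eta^2b_0$. Averaging over shifts of the intervals, we may delete regions of total volume $C\eta^2r^3$ so that each remaining type 1 set lies over one $t$-interval. Likewise, each remaining type 2 set lies over one $s$-interval.

Put $h'=\varepsilon'^{1/3}$ and $m=h/h'$. Replace a type 1 set $\Omega_A^1$ lying over $[t_0,t_0+b_0]$ by its $\lfloor m\rfloor$ images under

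$$
t\mapsto t_0+\frac{t-t_0+ib_0}m,\qquad i=0,\dots,\lfloor m\rfloor-1,
$$

with $s$ and $u$ unchanged. Copy the type 2 sets in the same way in the variable $s$. Copies of the same type are disjoint, since each map is injective and different maps have disjoint target intervals.

Suppose that $(s,t,u)$ lies both in a copy of a type 1 set $\Omega_A^1$ and in a copy of a type 2 set $\Omega_B^1$. Then

$$
(s,t_1,u)\in\Omega_A^1,\quad(s_2,t,u)\in\Omega_B^1,\qquad|t_1-t|\le b_0,\quad|s_2-s|\le a_0
$$

for some $t_1,s_2$. By (17), the point $(s_2,t_1,u)$ belongs to both $\Omega_A^0$ and $\Omega_B^0$, which is impossible. So all the copies are disjoint.

The copies lie in the parallelotope $\Pi=(1+\eta)\nabla X(0)^{-1}(U_r-x_0)$. Contract this whole configuration by $\operatorname{diag}(m^{-1},m^{-1},m^{-3})$, and repeat it periodically. For large $m$, the set $X'^{-1}(U'_{r'})$ contains at least $(1-C\eta)m^5r'^3/r^3$ whole tiles. Keep these tiles.

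*4) Restoring convexity.* Each resulting type 1 copy has the form $P'+D'Y^{-1}(\hat A_1)$, where $\|P'\|\le Cr'$ and

$$
D'=\operatorname{diag}(a',b',h'^3),\qquad a'=a/m,\quad b'=b/m^2.
$$

These lengths satisfy $a'b'=h'^3$, $\lambda'=\lambda$ and $\mu'\le\mu$. Form $M'$ and $Y'$ from $X',P',D'$. By Lemma 4(b), $Y'$ is within $O(\eta^2)$ of the same map $\Phi_{\lambda,0}$ as $Y$. As in step 1, $Y\circ Y'^{-1}$ moves points of $\hat A$ by $O(\eta^2)$. Hence $Y'^{-1}(\hat A_2)\subset Y^{-1}(\hat A_1)$.

The convex set

$$
A'=X'(P')+M'\hat A_2
$$

therefore lies in the image of the copy under $X'$. These sets, for both types, form a packing of $U'_{r'}$.

*5) Comparing the gains.* We have $|A'|=m^{-6}(1+O(\eta))|A|$ and $\varepsilon'^2=m^{-6}\varepsilon^2$. Pulled back to $\hat A_2$, the functions $\varphi/\varepsilon$ and $\varphi'/\varepsilon'$ are, up to additive constants, the third coordinates of $Y^{-1}$ and $Y'^{-1}$. These are bounded and differ by $O(\eta^2)$. Consequently

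$$
\Lambda|A'|-c_{\varepsilon'}(A')\ge m^{-6}\big(\Lambda|A|-c_\varepsilon(A)-C\eta|A|\big).
$$

Each retained region has $\lfloor m\rfloor$ copies in each tile, and the deleted regions had total gain at most $C\eta r^3$. Summing gives the required gain per unit volume. ∎

Applying Proposition 1 in both directions shows that the two sides of (16) are equal and do not depend on the saddle. Denote their value by $\gamma_*(\Lambda)$. It is nondecreasing and $1$-Lipschitz in $\Lambda$. Put $\gamma_*=\sup_\Lambda\gamma_*(\Lambda)$. Lemma 3(a) gives $\gamma_*>0$, and (12) gives $\gamma_*\le\gamma_{1,1}$.

*Proof of Theorem 2.* Let $g^*_\Lambda=w\gamma_*(\Lambda/w)$ at saddles, with $w=H^{1/4}$, and let $g_\Lambda^*=g_\Lambda$ elsewhere. These functions increase to the claimed law $g^*$; note that $\gamma_{2,0}=\gamma_{0,2}$.

Fix $\Lambda$ and $\eta$. By Lemma 4(a), (10) and Proposition 1, every small enough cube $U$ centered at a regular saddle satisfies

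$$
\limsup_{\varepsilon\to0}\Big|E_{\varepsilon,\Lambda}(\varphi,U)-\int_Ug^*_\Lambda\Big|\le\eta|U|.\tag{18}
$$

The same holds at definite points. There, packings by efficient regions are fine by Lemma 3(b), so both (12) and (13) apply.

Let $O$ be an open box. By Vitali's covering theorem, finitely many disjoint closed cubes $U_j\subset O$ satisfying (18) cover all but volume $\eta$ of $O\cap\{H>0\}$. We may take them inside the open set of definite points and regular saddles.

For $O=(0,1)^3$, use (18) on these cubes and (12) on the remaining finite union of boxes. Letting $\eta\to0$ gives $\limsup E_{\varepsilon,\Lambda}(\varphi,\mathcal C)\le\int g^*_\Lambda$. Letting $\Lambda\to\infty$ slowly gives condition (i) of Lemma 1.

For condition (ii), take a family with bounded cost and vanishing uncovered volume. By Lemma 3(c), after deleting regions of vanishing total volume, every region that meets some $U_j$ lies in $O$ and meets no other $U_j$. By (9),

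$$
\sum_{A\subset O}c_\varepsilon(A)+o(1)\ge\sum_jE_{\varepsilon,\Lambda}(\varphi,U_j).
$$

Now use (18), let $\eta\to0$, and let $\Lambda\to\infty$. ∎

If there are no saddles, this last proof needs only $\varphi\in C^2$ and works in every dimension. In that case (4) is the sampling law for all samplers.

## IV. The Sampling Constants in High Dimension

Zador's normalized quantization constant tends to $1/(2\pi e)$ as the dimension grows. The sampling constants also stay bounded away from zero and infinity.

**Theorem 3.** *There are absolute constants $c,C>0$ such that:*

*(a) $c\le\gamma_{p,q}\le C$ for all $p,q$ with $p+q\ge1$;*

*(b) $\displaystyle\frac1{4\pi^2e^2}\le\liminf_{K\to\infty}\gamma_{K-1,0}\le\limsup_{K\to\infty}\gamma_{K-1,0}\le\frac1{24e^2}$;*

*(c) every $\varphi\in C^2(\mathcal C)$ has partitions into at most $N$ regions, all convex, with*

$$
\limsup N^\alpha MSE_N\le C\Big(\int_{\mathcal C}H^{\frac2{K+5}}\Big)^{1+\alpha}.
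$$

By (a) and (c), requiring every region to be convex raises the formula of Theorem 1 by at most an absolute factor.

### A. Lower Bounds

If $\operatorname{Var}_AF\ge G|A|^\alpha$ for all convex $A$, then (6) and (11) give $\gamma_{p,q}\ge G^\theta$. Write $\operatorname{Ent}$ for differential entropy.

Let $V$ be uniform on a convex body in $\mathbb R^d$, and let $V_1$ consist of $p\ge1$ of its coordinates. For $f=\pm\frac12\|V_1\|^2+(\text{an affine function of }V)$, we claim that

$$
\operatorname{Var}f\ge\Big(\frac p{2\pi e(d+2)}\Big)^2e^{4\operatorname{Ent}(V_1)/p}.\tag{19}
$$

Take the plus sign, and move the origin to a minimizer of $f$ on the body. The linear part $\ell$ of $f$ is then nonnegative on the body. Write $V=RT$, where $T$ is the endpoint of the ray through $V$, and $R$ is independent of $T$ with density $dr^{d-1}$ on $[0,1]$. Then

$$
f-f(0)=R\,\ell(T)+\tfrac12R^2\|T_1\|^2.
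$$

Since $\operatorname{Cov}(R,R^2)\ge0$, conditioning on $T$ gives

$$
\operatorname{Var}f\ge\tfrac14\operatorname{Var}(R^2)\,\mathbb E\|T_1\|^4=\frac{\mathbb E\|V_1\|^4}{(d+2)^2}.
$$

The Gaussian entropy bound $\mathbb E\|V_1\|^2\ge\frac p{2\pi e}e^{2\operatorname{Ent}(V_1)/p}$ now proves (19).

Let $(X',X'',Z)$ be uniform on $A$. Conditioning on vertical chords and using Jensen's inequality gives

$$
\operatorname{Var}_AF\ge\tfrac1{12}\,e^{2\operatorname{Ent}(Z\mid X',X'')}.\tag{20}
$$

For $q=0$, take the geometric mean of (19), with $d=K$, and (20), with weights $\frac{K-1}{K+1}$ and $\frac2{K+1}$. The entropies add up to $\log|A|$, so we may take

$$
G=\Big(\frac{K-1}{2\pi e(K+2)}\Big)^{\frac{2(K-1)}{K+1}}12^{-\frac2{K+1}}.
$$

This proves the lower bound in (b).

For a general signature, first make $X',X'',Z$ uncorrelated. Diagonalize the covariance of $(X',X'')$ by a linear map preserving $\|x'\|^2-\|x''\|^2$, and then subtract a linear function of $(X',X'')$ from $Z$. These maps preserve volume and change $F$ only by a linear function of $x$.

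Apply (19) with $d=p$ to the sections in the variable $x'$, and similarly to the sections in $x''$, omitting an empty block. Average by Jensen's inequality. The geometric mean with (20), with weights $(p,q,2)/(K+1)$, gives

$$
\operatorname{Var}_AF\ge(6\pi e)^{-2}e^{\alpha S},
$$

where $S$ is the sum of the entropies of each block conditioned on the other two.

By subadditivity of entropy, and the Gaussian bound for the uncorrelated blocks,

$$
S\ge3\log|A|-2\big[\operatorname{Ent}X'+\operatorname{Ent}X''+\operatorname{Ent}Z\big]\ge\log|A|-K\log(2\pi eL_A^2).
$$

Here $L_A=(\det\operatorname{Cov}A)^{1/(2K)}|A|^{-1/K}$ is the isotropic constant. The slicing theorem of Klartag and Lehec [16] states that $L_A$ is bounded by an absolute constant for all convex bodies in all dimensions; [17] gives $L_A\le\sqrt{5/\pi}$. Since $\alpha K<4$, we may take $G=(6\pi e)^{-2}(10e)^{-4}$. This proves the lower bound in (a).

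### B. Upper Bounds

Place $n$ independent uniform sites in a cube of volume $n$ in $\mathbb R^p$. Consider half the squared distance from an independent uniform point to the nearest site. As $n\to\infty$, it converges in law to $\frac12(\mathcal E/|B_p|)^{2/p}$, where $\mathcal E$ is a standard exponential variable and $B_p$ is the unit ball.

The distance exceeds $t$ with probability at most $e^{-c_pt^p}$, so the moments converge too. Some placement therefore makes the variance of half the squared distance at most $v_p+\eta$, for any given $\eta>0$, where

$$
v_p=\tfrac14|B_p|^{-4/p}\big[\Gamma(1+\tfrac4p)-\Gamma(1+\tfrac2p)^2\big]\longrightarrow\frac1{24e^2}\qquad(p\to\infty).
$$

The limit uses $|B_p|^{2/p}\sim2\pi e/p$ and $\Gamma(1+2x)-\Gamma(1+x)^2\sim\pi^2x^2/6$. Put $v_0=0$.

Take such Voronoi partitions of cubes in $\mathbb R^p$ and $\mathbb R^q$, dilate them by $l$, and repeat them periodically. Over the product of two cells with sites $y'$ and $y''$, the function

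$$
F-\tfrac12\big(\|x'-y'\|^2-\|x''-y''\|^2\big)
$$

is affine. Slice the vertical prism over the product by the level planes of this function, at spacing $l^{-(K-1)}$.

The result is an exact convex partition of $\mathbb R^K$, periodic in the coordinates $\Psi$. It has one region per unit volume, and its squared error per unit volume is at most

$$
G'=\tfrac1{12}\,l^{-2(K-1)}+l^4(v_p+v_q+2\eta).
$$

Taking large parallelotopes in (11) and using (6) gives $\gamma_{p,q}\le G'^{\,\theta}$. The choice $l=1$ completes (a), and $l=K^{1/(K-1)}$ completes (b).

For (c), repeat the upper estimates of Appendix B on each grid cube. Where $H>0$, use the partition just constructed with $l=1$; where $H=0$, use the slices described there. This time keep the regions that cross the cube boundary, intersected with the cube. They add $o(1)$ to the cost per unit volume, since $\sqrt\varepsilon\ll\rho$.

The least cost per unit volume of an exact convex partition of the cube containing $x$ thus has upper limit at most $CH(x)^{2/(K+5)}$. It is also uniformly bounded, by the slicing construction with a unit cube and $s=1$. By Fatou's lemma, for any $J'>C\int H^{2/(K+5)}$ and all small $\varepsilon$, there are exact convex partitions with $n\le J'/(1-\theta)$ and $d\le J'/\theta$. Choosing $\varepsilon^{(K+1)/2}=J'/((1-\theta)N)$ gives

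$$
N^\alpha MSE_N\le\theta^{-1}(1-\theta)^{-\alpha}J'^{\,1+\alpha}\le\tfrac73e\,J'^{\,1+\alpha}.
$$

This proves Theorem 3. ∎

## V. Conclusion

For fine, asymptotically convex samplers, the optimal sampling-point density is $H^{2/(K+5)}$ times a constant that depends on the signature. In dimension three, when almost every saddle is regular, a law of the same form holds with no diameter bound.

Several questions remain open. We do not know the constants in closed form, whether $\gamma_*<\gamma_{1,1}$, or whether exact convex partitions attain the same constants. For unrestricted samplers, we have not proved that the limit exists when there are saddles and $K\ge4$, or when $K=3$ and the level surfaces are ruled saddles.

## Appendix A: From Packings to Samplers

We prove Lemma 1. Write $J=\int g$. Take a family as in (ii), and let $(n_O,d_O)$ be a limit point of $(n,d)$ for its regions contained in $O$. Applying (ii) with the parameter $\zeta\varepsilon$ gives

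$$
\theta\zeta^{-2}d_O+(1-\theta)\zeta^{\frac{K+1}2}n_O\ge\int_Og\qquad\text{for all }\zeta>0.\tag{21}
$$

*Lower bound.* Given a sampler, put $\varepsilon^{(K+1)/2}=1/N$. Its convex family has $n\le1$ and $d\le N^\alpha MSE_N$. Along any subsequence on which the latter is bounded, (21) and (6) give $\liminf N^\alpha MSE_N\ge J^{1/\theta}$.

*Equality.* Suppose that a family as in (ii) has cost at most $J+o(1)$. Divide $\mathcal C$ into finitely many boxes. Then (21) is an equality at $\zeta=1$ for each box. So $\zeta=1$ is a minimizer, and

$$
n_O=d_O=\int_Og.\tag{22}
$$

*Attainment.* By (22), the family in (i) has $n,d\to J$. Divide its uncovered set into $\lceil1/\varepsilon\rceil$ regions, using equal intervals of values of $\varphi$. This adds $o(\varepsilon^{-(K+1)/2})$ regions and squared error $o(\varepsilon^2)$.

For $\varepsilon^{(K+1)/2}=(J+\eta)/N$, there are eventually at most $N$ regions, and $N^\alpha MSE_N\to(J+\eta)^\alpha J$. If $J=0$, take $\eta=1$. Otherwise let $\eta\to0$ slowly. Since $\varepsilon\asymp N^{-2/(K+1)}$, the two meanings of fineness agree.

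*Density.* For an optimal sampler with $J>0$, put $\varepsilon^{(K+1)/2}=J/N$. Its cost is at most $J+o(1)$. By (22), each box $O$ contains $N(\int_Og/J+o(1))$ regions of the convex family. These account for all but $o(N)$ regions, which gives weak convergence. ∎

## Appendix B: Accuracy of the Local Quadratic Model

We prove Lemma 2. By (8), two signals have values of $E_{\varepsilon,\Lambda}$ that differ by $o(|Q_\varepsilon|)$ if their standard deviations differ by $o(\varepsilon)$, uniformly over regions on which either is $O(\varepsilon)$. We may therefore assume that $f_\varepsilon$ is quadratic.

*The case $H(x_0)>0$.* Diagonalize the Hessian on the tangent plane at the center. Choose the last coordinate direction conjugate to this plane with respect to the Hessian. After a volume-preserving linear map, bounded together with its inverse, the signal becomes

$$
\text{const}+k\,(F+cz^2),\qquad k^{K+1}\to H(x_0),\quad c=O(1).
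$$

The cube becomes a centered parallelotope $\Pi$ whose inradius and diameter have order $\rho$.

On $\Pi$ we have $F+cz^2=F+cF^2+O(\rho^3)$, and $\rho^3=o(\varepsilon)$. On the range of $F$, the map $u\mapsto u+cu^2$ changes distances by a factor $1+O(\rho)$. We may thus replace the signal by $kF$. By (10), it suffices to show that $E_{\varepsilon,\Lambda}(F,\Pi)/|\Pi|\to\gamma_{p,q}(\Lambda)$; both sides are $1$-Lipschitz in $\Lambda$.

Since $\Psi$ moves points by $O(\rho^2)$,

$$
(1-C\rho)\Pi\subset\Psi(\Pi)\subset(1+C\rho)\Pi .
$$

The second inclusion and (11) give the lower bound. For the upper bound, fix a nearly optimal parallelotope and packing in (11) at resolution $1$, and rescale them to resolution $\varepsilon$. The rescaled parallelotope has diameter $O(\sqrt\varepsilon)=o(\rho)$. Its translates therefore tile all but a vanishing fraction of $(1-C\rho)\Pi$.

*The case $H(x_0)=0$.* Write $v=\nabla\varphi(x_0)$ and $B=\nabla^2\varphi(x_0)$. Fix a centered box $\Pi$ and $s>0$. Tile by translates of $\sqrt\varepsilon\,\Pi$. Slice each tile by the level planes of the tangent affine function at its center, at value spacing $s\varepsilon$. Per unit volume, the upper limits of $n$ and $d$ are at most

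$$
\frac{2\max_\Pi|v\cdot x|}{s|\Pi|}\qquad\text{and}\qquad\Big(s+\max_\Pi|x^TBx|\Big)^2.
$$

If $v=0$, take $\Pi$ and $s$ small. Otherwise the form $B$ on $v^\perp$ has a kernel vector. Give $\Pi$ side $T$ along this vector, side $T^{-2}$ along $v$, and side $\sqrt s$ in the other directions. The two bounds become $O(T^{-1}s^{-K/2})$ and $O((s+1/T)^2)$. Let $T\to\infty$ and then $s\to0$. ∎

## Appendix C: The Size of Efficient Regions

We prove Lemma 3.

*(a)* By John's ellipsoid theorem, $A$ contains a rectangular box of volume at least $c|A|$. Let $l_1,\dots,l_K$ be its sides, and put $l_0=1$. Write the matrix in (2) in the axes of this box, with indices $0,\dots,K$.

Expanding the determinant at the given point yields a permutation $\pi$ for which all the entries $(i,\pi(i))$ are bounded away from zero, uniformly in the axes. In a small neighborhood, these entries keep their signs and stay bounded away from zero.

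The corresponding first or second difference of $\varphi$, with steps one third of the sides, therefore has size at least $c\,l_il_{\pi(i)}$. Averaging its square over a corner of the box gives

$$
l_il_{\pi(i)}\le C(\operatorname{Var}_A\varphi)^{1/2}.
$$

Multiplying over $i$ gives $|A|^2\le C(\operatorname{Var}_A\varphi)^{(K+1)/2}$.

*(b)* Let $k=2$ at a definite point and $k=3$ at a regular saddle. By compactness of the sphere, there is a neighborhood with the following property: for each unit vector $v$, some $|\partial_v^j\varphi|$ with $1\le j\le k$ is at least $c$ throughout it. Averaging squared $j$-th differences shows that the variance on a segment of length $l\le1$ is at least $cl^{2k}$. The chord inequality with $\tau=1/2$ gives $\operatorname{Var}_A\varphi\ge c(\operatorname{diam}A)^{2k}$. Now use (8).

*(c)* For any $\Lambda$, the inefficient regions have total volume at most $C/\Lambda$. It suffices to show that, for fixed $\Lambda$, the efficient regions meeting $Z$ have diameters tending to zero.

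Suppose that $\varphi$ differs by $\delta$ at two points of $A$. Since $\varphi$ is Lipschitz, homothetic copies of $A$ of ratio $c\delta$ about these points give $\operatorname{Var}_A\varphi\ge c\delta^{K+2}$. The oscillation on efficient regions therefore tends to zero. If their diameters did not, a limit would give a segment, starting in $Z$, on which $\varphi$ is constant. No such segment starts at a definite point or a regular saddle. ∎

## Appendix D: The Geometry Near a Regular Saddle

We prove Lemma 4.

*(a)* The two null directions of $\nabla^2\varphi$ on $\nabla\varphi^\perp$ define transversal $C^4$ line fields. Choose a first integral $t$ of the first field, with nonzero derivative along the second. Choose $s$ in the same way with the fields interchanged. Let $X$ be the inverse of $(s,t,\varphi-\varphi(x_0))$, with the origin at $x_0$.

Then $X_s$ and $X_t$ are the null directions. Differentiating $\varphi\circ X=\varphi(x_0)+u$ twice shows that $X_{ss}$ and $X_{tt}$ are tangent to the level surface. This gives (15), with $\kappa=-\nabla^2\varphi(X_s,X_t)\ne0$.

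By (15), the $X_u$-component of $X_{sss}$ is $\beta\kappa$. Differentiating a third time gives

$$
\nabla^3\varphi(X_s,X_s,X_s)=2\beta\kappa,
$$

and similarly for $t$. Regularity is therefore equivalent to $\beta\tilde\beta\ne0$.

Substituting $ls$ for $s$ and $\tilde lt$ for $t$ changes $(\beta,\tilde\beta)$ to $(l^2\beta/\tilde l,\ \tilde l^2\tilde\beta/l)$. Real factors $l,\tilde l$ make both equal to $1$ at the origin. Rescaling $u$, and with it $\varphi$, then makes $\kappa(0)=1$. A dilation of space normalizes the Jacobian and leaves (15) unchanged.

For an analytic signal the chart is analytic. If $\beta\tilde\beta$ vanishes on a set of positive measure, one factor vanishes identically, and the corresponding coordinate curves are straight. This proves the remark after Theorem 2.

*(b)* Expand $X(P+D\xi)$ in the basis $X_s,X_t,X_u$ at $P$, using $h^2\le a,b\le h$. The $X_s$-component of the increment is

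$$
a\xi_1+\tfrac12\tilde\beta b^2\xi_2^2+O(a^2+h^3).
$$

After division by $a$, the remainder is $O(h)$, and $b^2/a=\mu$. The $X_t$-component is symmetric. The $X_u$-component is

$$
h^3\xi_3+\kappa ab\,\xi_1\xi_2+\tfrac16\kappa\big(\beta a^3\xi_1^3+\tilde\beta b^3\xi_2^3\big)+O(h^4),
$$

because $a^2b,\ ab^2\le h^4$. Finally, $\beta,\tilde\beta,\kappa=1+O(\|P\|)$.

*(c)* By Lemma 3(b), $\operatorname{diam}A\le Ch$. So on $A$ the signal is within $O(h^3)$ of its quadratic Taylor polynomial at $X(P)$. By (8), this polynomial has standard deviation $O(h^3)$ on $A$. By John's theorem and the equivalence of norms on quadratic polynomials, its oscillation on $A$ is $O(h^3)$ as well.

Let $y=y_1X_s+y_2X_t+y_3X_u\in A-X(P)$. Evaluating the polynomial at $y$ and $y/2$ bounds its linear and quadratic parts separately. Hence

$$
|y_3|\le Ch^3,\qquad|y_1y_2|\le Ch^3.
$$

Let $m_i\le Ch$ be the maximum of $|y_i|$ over the closure of $A-X(P)$, for $i=1,2$. Join two points at which these maxima are attained. On the joining segment, each inequality $|y_i|<m_i/4$ holds on at most $2/5$ of the length. Some point therefore satisfies neither, which gives $m_1m_2\le16Ch^3$.

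Take $a=\max(h^2,m_1/C)$ and $b=h^3/a$. Then $a,b\le h$, $m_1=O(a)$ and $m_2=O(b)$, so $\hat A$ is bounded. By (8), $|\hat A|\ge c|A|/h^6\ge c'$. A bounded convex set with volume bounded below contains a ball of radius bounded below. ∎
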